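# A Short Proof of Local Convergence for the Successive Element Correction Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of Li's local convergence theorem for the successive element correction algorithm. The hypotheses are Li's: the Hessian is Lipschitz continuous and is nonsingular at a stationary point, and the initial errors and difference steps are small. The convergence is q-linear, and it is q-superlinear if the difference steps tend to zero. If they are bounded by a multiple of the gradient norm, it is $p$-step q-quadratic, where $p$ is the number of column groups, and its r-order is at least the positive root of $t^p-t^{p-1}-1$. The proof keeps the approximate Hessians in a box centered at the Hessian at the solution. One lemma, applied with a fixed radius and then with a shrinking radius, gives all the rates.

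**Key Words.** unconstrained optimization, sparse Hessian, finite differences, local convergence.

**AMS(MOS) subject classification.** 65K10, 65H10

## 1. Introduction

Let $D\subset R^n$ be open and convex, and let $f:D\to R$ be twice differentiable, with gradient $g$ and Hessian $H$. We are concerned with solving

$$\min_{x\in D} f(x) \tag{1.1}$$

by an iteration of the form

$$x^{k+1}=x^k-(B^k)^{-1}g(x^k),\qquad k=0,1,\dots. \tag{1.2}$$

The sparsity of the problem is described by a symmetric set $M$ of index pairs, outside which $H_{ij}$ vanishes identically. We write $\mathcal S_M$ for the space of symmetric matrices that vanish outside $M$. Each $B^k$ belongs to $\mathcal S_M$.

Curtis, Powell and Reid [3] showed that one finite difference can estimate a whole group of columns of a sparse Jacobian. Powell and Toint [12] adapted this to symmetric matrices, and Coleman and Moré [2] used graph coloring to find good groups.

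DEFINITION 1.1. *A group $c\subset\{1,\dots,n\}$ determines the pair $(i,j)\in M$ if $\{m\in c:(i,m)\in M\}=\{j\}$. A partition $c_1,\dots,c_p$ of $\{1,\dots,n\}$ is symmetrically consistent if*

$$\text{for every }(i,j)\in M,\text{ some group determines }(i,j)\text{ or }(j,i). \tag{1.3}$$

Polak [11] and Feng and Li [5] saved gradient evaluations by differencing for only one column per iteration. Li treated one group per iteration, first for nonlinear equations [7] and then for (1.1) [8]. He called the latter algorithm the CM-element correction (CMEC) method. Its local convergence theorem is [8, Theorem 3.1], and its r-order is estimated in [8, Theorem 3.2].

Li's proof, the only one of this theorem known to us, rests on an estimate of $\|B^k-H(x^k)\|_F$ in terms of earlier iterates [8, Theorem 2.4]. Since $H(x^k)$ moves, the error of an element changes even when the element is left alone. The estimate therefore follows each element from its last correction, and for $k<p$ it splits the matrix into corrected and uncorrected parts. It is then fed into an induction that uses a perturbation theorem for inverses and a Taylor remainder bound.

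In this paper we avoid that estimate altogether. We compare each element with the corresponding element of the fixed matrix $H(x^*)$, where $x^*$ is the solution, and we use a box of matrices in place of a Frobenius ball. *Copying elements from one matrix of a box into another gives a matrix of the same box.* Thus no error accumulates, and linear convergence follows from a one-step invariance that involves neither $p$ nor earlier iterates. The faster rates follow by applying the same lemma to a smaller box. Only calculus and elementary linear algebra are used.

Several ingredients come from earlier work. Nested boxes are the standard tool for asynchronous iterations; see Bertsekas and Tsitsiklis [1]. Elementwise enclosures of a Jacobian underlie the interval Newton methods of Moore [9] and Krawczyk [6]. The averaged Hessian, and the observation that $p$ iterations correct every element, appear in [8]; both are justified again below. Related methods with exact derivatives have been studied more recently. Ye, Lin and Zhang [14] analyze greedy and random column replacement through coupled recurrences for the matrix error and the iterate error. Zhou, Liu, Liu and Luo [15] analyze cyclic row replacement and, as we do, compare old information with its value at the solution. Our contribution is the shorter route to Li's theorem.

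Section 2 states the algorithm and proves the lemma. Section 3 proves the convergence results. Section 4, which is not needed for them, applies the argument to Li's secant modification.

## 2. The CMEC method and its properties

Let $c_1,\dots,c_p$ be groups satisfying (1.3). Li starts from a symmetrically consistent partition and enlarges each group by columns that share no nonzero row with its other columns. A pair determined by a group is still determined after such an enlargement, so (1.3) continues to hold. We need nothing else about the groups, and they may overlap. Let $e_j$ be the $j$th unit vector.

ALGORITHM 2.1 (Li [8], without a global strategy). *Given $x^0\in D$ and $B^0\in\mathcal S_M$, compute $x^1$ from (1.2). Then, for $k=1,2,\dots$:*

1. *Take $l\in\{1,\dots,p\}$ with $l\equiv k \pmod p$, choose $h^k\ne0$, and put $d^k=h^k\sum_{j\in c_l}e_j$.*
2. *Obtain $B^k$ from $B^{k-1}$ by making the assignment*
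$$b^k_{ij}=b^k_{ji}=\frac{e_i^T\big(g(x^k+d^k)-g(x^k)\big)}{h^k} \tag{2.1}$$
*for each pair $(i,j)$ determined by $c_l$, in any order, and keeping all other elements.*
3. *Compute $x^{k+1}$ from (1.2).*

If $g(x^k)=0$, the algorithm stops and we regard the sequence as constant from then on.

*Remark.* The restriction to determined pairs is Li's condition (1.4). He imposes it when defining the correction and uses it in his proofs, although his displayed algorithm does not repeat it. It cannot be dropped. For $f=4x_1^2+\frac12(x_2^2+x_3^2)+x_1(x_2+x_3)$ with groups $\{1\},\{2,3\}$, the unrestricted rule gives the singular matrix $B^2$ with rows $(8,2,2)$, $(2,1,0)$, $(2,0,1)$.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_F$ is the Frobenius norm. We make the two assumptions of [8]. The first is that

$$g(x^*)=0\ \text{ and }\ H^*=H(x^*)\text{ is nonsingular, for some }x^*\in D. \tag{2.2}$$

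The second is that there are constants $\alpha_{ij}>0$ with

$$|H_{ij}(x)-H_{ij}(y)|\le\alpha_{ij}\|x-y\|,\qquad (i,j)\in M,\quad x,y\in D. \tag{2.3}$$

Put $\alpha=(\sum_{(i,j)\in M}\alpha_{ij}^2)^{1/2}$. For $r\ge 0$, define the ball and the box

$$S(r)=\{x:\|x-x^*\|\le r\},$$

$$Q(r)=\{B\in\mathcal S_M:\ |b_{ij}-H^*_{ij}|\le\alpha_{ij}r\ \text{ for all }(i,j)\in M\}.$$

Every $B\in Q(r)$ satisfies $\|B-H^*\|_F\le\alpha r$. Let $\sigma>0$ be the smallest singular value of $H^*$, and fix $R>0$ such that

$$S(R)\subset D,\qquad 5\alpha R\le\sigma .$$

For $r\le R$, (2.3) shows that $H$ maps $S(r)$ into the closed convex set $Q(r)$. Hence, for $x,y\in S(r)$,

$$g(y)-g(x)=G(y-x),\quad\text{where}\quad G=\int_0^1H(x+t(y-x))\,dt\in Q(r). \tag{2.4}$$

LEMMA 2.1. *Assume (2.2) and (2.3), and let $0\le r\le R$.*

*(a) If $\|x^k-x^*\|+\|d^k\|\le r$, then step 2 is well defined, and the elements it writes are the corresponding elements of a matrix in $Q(r)$.*

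*(b) If $x\in S(r)$ and $\|B-H^*\|_F\le\alpha r$, then $B$ is nonsingular, and $\bar x=x-B^{-1}g(x)$ satisfies*

$$\|\bar x-x^*\|\le\frac{r}{2R}\,\|x-x^*\|.$$

*Proof.* (a) Take $G$ from (2.4) for the points $x^k$ and $x^k+d^k$. The quotient in (2.1) is $\sum_{m\in c_l}G_{im}$. Since $c_l$ determines $(i,j)$, this sum equals $G_{ij}=G_{ji}$.

(b) For every $v$ we have $\|Bv\|\ge(\sigma-\alpha r)\|v\|\ge4\alpha R\|v\|$, so $B$ is nonsingular. Take $G$ from (2.4) for the points $x^*$ and $x$. Then $g(x)=G(x-x^*)$, and so

$$B(\bar x-x^*)=(B-G)(x-x^*). \tag{2.5}$$

Taking norms gives $4\alpha R\|\bar x-x^*\|\le2\alpha r\|x-x^*\|$. ∎

## 3. Local convergence results

Write $\rho_k=\|x^k-x^*\|$.

THEOREM 3.1 (Li [8, Theorem 3.1]). *Assume (2.2) and (2.3). There are $\epsilon,\delta,h>0$ such that, whenever*

$$\|x^0-x^*\|\le\epsilon,\qquad\|B^0-H(x^0)\|_F\le\delta,\qquad 0<|h^k|<h\quad(k\ge1),$$

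*the following statements hold for Algorithm 2.1.*

*(i) The sequence $\{x^k\}$ is well defined and converges q-linearly to $x^*$, with $\rho_{k+1}\le\rho_k/2$.*

*(ii) If $h^k\to0$, it converges q-superlinearly.*

*(iii) If $|h^k|\le C\|g(x^k)\|$ for some constant $C$, it converges $p$-step q-quadratically.*

*Proof.* Take

$$\epsilon=\frac R2,\qquad \delta=\frac R2\min_{(i,j)\in M}\alpha_{ij},\qquad h=\frac{R}{2\sqrt n}.$$

Then $\|d^k\|\le R/2$ for all $k$, and $|b^0_{ij}-H^*_{ij}|\le\delta+\alpha_{ij}\epsilon\le\alpha_{ij}R$ on $M$. So

$$x^k\in S(R/2),\qquad B^k\in Q(R) \tag{3.1}$$

holds for $k=0$. Suppose it holds for $k$, and apply Lemma 2.1 with $r=R$. Part (b) shows that $x^{k+1}$ is defined and $\rho_{k+1}\le\rho_k/2$. Part (a) then shows that each element of $B^{k+1}$ comes from $B^k$ or from another matrix in $Q(R)$. Thus (3.1) holds for $k+1$, and (i) follows.

Now let $k\ge p$, and put

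$$r_k=\rho_{k-p+1}+\max_{k-p<m\le k}\|d^m\|\le R .$$

By (i), $\rho_m+\|d^m\|\le r_k$ for $k-p<m\le k$. These $p$ iterations use every group, so by (1.3) they overwrite every position in $M$. Apply Lemma 2.1 with $r=r_k$. Part (a) gives $B^k\in Q(r_k)$, and part (b) then gives

$$\rho_{k+1}\le\frac{r_k}{2R}\,\rho_k . \tag{3.2}$$

If $h^k\to0$, then $r_k\to0$, which proves (ii).

Finally, (2.4) gives $\|g(x^m)\|\le\gamma\rho_m$ with $\gamma=\|H^*\|_F+\alpha R$. Under the hypothesis of (iii), therefore, $r_k\le(1+\sqrt n\,C\gamma)\rho_{k-p+1}$. With $K=(1+\sqrt n\,C\gamma)/(2R)$, (3.2) yields

$$\rho_{k+1}\le K\rho_k\,\rho_{k-p+1}\le K\rho_{k-p+1}^2,\qquad k\ge p, \tag{3.3}$$

which proves (iii). ∎

The r-order follows from (3.3) by a classical induction (compare Ortega and Rheinboldt [10, Section 9.2]), which we include. Recall that the r-order is at least $\tau>1$ if $\limsup_k\rho_k^{1/\tau^k}<1$.

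THEOREM 3.2 (Li [8, Theorem 3.2]). *Under the hypotheses of Theorem 3.1(iii), the r-order of $\{x^k\}$ is at least the unique positive root $\tau$ of $t^p-t^{p-1}-1=0$.*

*Proof.* Since $\tau^{p-1}(\tau-1)=1$, we have $\tau>1$. Put $u_k=K\rho_k$, and choose $N\ge1$ with $u_k<1$ for all $k\ge N$. Choose $\theta\in(0,1)$ so close to $1$ that $u_k\le\theta^{\tau^k}$ for the $p$ indices $N\le k<N+p$. By (3.3), this bound passes inductively to every later index:

$$u_{k+1}\le u_ku_{k-p+1}\le\theta^{\tau^k+\tau^{k-p+1}}=\theta^{\tau^{k+1}} .$$

Hence $\limsup_k\rho_k^{1/\tau^k}\le\theta<1$. ∎

*Remark.* Theorem 3.1 asserts only that $\epsilon,\delta,h$ exist, and we chose them for brevity. The argument also covers the particular values in Li's proof. For those values, $D$ contains the open ball of radius $2\epsilon$ about $x^*$, $\sqrt n\,h<\epsilon$, and $18\alpha\epsilon+4\delta<\sigma$. The last condition can be weakened to $8\alpha\epsilon+3\delta\le\sigma$.

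To see this, replace (3.1) by

$$x^k\in S(\epsilon),\qquad |b^k_{ij}-H^*_{ij}|\le2\alpha_{ij}\epsilon+|b^0_{ij}-H_{ij}(x^0)|\quad\text{on }M.$$

This box contains $B^0$, and corrections preserve it, since the proof of Lemma 2.1(a) needs only $S(r)\subset D$. On this box $\|B^k-H^*\|_F\le\eta:=2\alpha\epsilon+\delta$. So (2.5) gives $(\sigma-\eta)\rho_{k+1}\le(\eta+\alpha\epsilon)\rho_k$, and again $\rho_{k+1}\le\rho_k/2$. In cases (ii) and (iii) we have $r_k\to0$, and the rest of the proof applies once $r_k\le R$.

## 4. The secant modification

Li's modified method [8, Algorithm 4.1] forms $B^k$ from $B^{k-1}$ as before. For $k\ge1$, however, it uses Toint's sparse symmetric update [13] of $B^k$ in (1.2). This update is the matrix $\bar B^k$ nearest to $B^k$, in the Frobenius norm, in the set

$$\{A\in\mathcal S_M:\ A(x^k-x^{k-1})=g(x^k)-g(x^{k-1})\}. \tag{4.1}$$

Li states, referring to the analysis in [7], that the local convergence properties are retained. Lemma 2.1 proves this for $p\ge2$, with the help of the usual comparison with the averaged Hessian (see Dennis and Schnabel [4]).

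THEOREM 4.1. *Assume (2.2) and (2.3). With $\epsilon,\delta,h$ one third of the values in the proof of Theorem 3.1, parts (i) and (ii) of that theorem hold for the modified method. If $p\ge2$, so do part (iii) and Theorem 3.2.*

*Proof.* Suppose that $r\le R/3$, that $x^{k-1},x^k\in S(r)$, and that $B^k\in Q(r)$. By (2.4), the affine set (4.1) contains some $G\in Q(r)$. So $\bar B^k$ exists and

$$\|\bar B^k-B^k\|_F\le\|G-B^k\|_F\le2\alpha r.$$

Thus $\|\bar B^k-H^*\|_F\le3\alpha r$, and Lemma 2.1(b), with $3r$ in place of $r$, gives

$$\rho_{k+1}\le\frac{3r}{2R}\,\rho_k. \tag{4.2}$$

The step from $x^0$ to $x^1$ is unmodified. Using (4.2) and Lemma 2.1(a) with $r=R/3$, the induction for (3.1) now gives $x^k\in S(R/6)$, $B^k\in Q(R/3)$ and $\rho_{k+1}\le\rho_k/2$ for all $k$.

For $k\ge p$ we have $B^k\in Q(r_k)$ as before, so (4.2) holds with $r=\max\{r_k,\rho_{k-1}\}\le R/3$. This proves (ii). If $p\ge2$, then $\rho_{k-1}\le\rho_{k-p+1}\le r_k$. Under the hypothesis of (iii), (3.3) then holds with $3K$ in place of $K$, and the remaining assertions follow. ∎

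For $p=1$, part (iii) can fail for the modified method. Take $n=1$, $g(x)=x+x^2$, a small $x^0>0$, and $B^0=H(x^0)$. Then $0<x^1<x^0$, and the later steps are secant steps:

$$x^{k+1}=\frac{x^kx^{k-1}}{1+x^k+x^{k-1}}.$$

The iterates are positive and decrease to $0$, and $x^{k-1}/x^k\to\infty$. Hence $x^{k+1}/(x^k)^2\to\infty$.

## 5. Concluding remarks

We have obtained Li's convergence theorem and r-order estimate, under his hypotheses, from the mean value formula (2.4) and the invariance of a box under element corrections. The proof also shows where the structure of the algorithm matters. Linear convergence uses neither (1.3) nor the cyclic order, so it holds whichever group is chosen at each iteration. The faster rates use the schedule only through the fact that any $p$ consecutive iterations overwrite every position in $M$.
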